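# Optimizing over all private mechanisms for threshold programs and DiPA

Claude

*Autonomous unpublished manuscript*

## Summary

A threshold program compares queries with thresholds and uses the answers to decide what to ask next. Work on coupling proofs fixes the noise in such a program and looks for the best proof. We fix only the program, and determine the least error with which *any* differentially private mechanism can run it. In our model every test has its own query of sensitivity one, and the output is the sequence of answers. The optimal error is computed by one pass from the leaves of the program to its root.

- For pure privacy, with ε and the failure probability β fixed, it is $(1+o(1))V/\varepsilon$ as $V\to\infty$. The recursion for $V$ uses the logarithmic mean, and the mechanism attaining the bound has a shift-coupling proof.
- For fixed ε and δ > 0, it is $(1+o(1))\sqrt U/\mu$, where $1/\mu$ is the noise level of the Gaussian mechanism for one query. The recursion for $U$ uses the arithmetic–geometric mean. This requires $\beta\to0$ and $\ln(n/\beta)=o(\sqrt U)$, where $n$ is the depth.
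- For $\varepsilon\le1$, $0<\delta\le\varepsilon^2/100$ and $\beta=1/3$, a third recursion gives it for every program, up to absolute constant factors and an additive 1.

The upper bounds are online, and the lower bounds hold even for mechanisms that see the whole input in advance. All three results carry over to DiPA with discrete outputs, adaptive queries and public thresholds. With data-dependent thresholds, the first and third hold up to constant factors. This gives a linear-time classification of DiPA by the growth of their optimal error.

## Contents

1. Threshold programs
2. The search for the best mechanism as a pricing problem
3. Can any mechanism beat a shift-coupling?
4. Approximate privacy with fixed ε, δ
5. A bound that is uniform in the program and in δ
6. DiPA and a linear-time classification

Lemmata

## 1 Threshold programs

We first separate what a program computes from the noise that it uses.

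**Definition 1.1.** *A **threshold program** $T$ is a finite rooted binary tree with at least one internal node. Internal nodes are **tests**. Each test has two outgoing edges, its **answers** $-$ and $+$, which we also read as $-1$ and $1$. A **path** runs from the root to a leaf, and $(v,b)\in\rho$ means that the path $\rho$ gives answer $b$ at test $v$. We write $N$ for the number of paths.*

**Definition 1.2.** *An **input** $x$ assigns a real number $x_v$ to every test. Inputs are **neighbours** if $\|x-x'\|_\infty\le1$. A path $\rho$ is **α-correct** for $x$ if $b\,x_v\ge-\alpha$ for all $(v,b)\in\rho$.*

The number $x_v$ is the value of a query minus its threshold. Each test has its own coordinate because the analyst may choose a query after seeing the earlier answers. Our lower bounds use this freedom. We do not claim them for restricted query classes or for a stream fixed in advance.

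**Definition 1.3.** *A **mechanism** assigns to every input $x$ a distribution $p(\cdot\mid x)$ on paths.*

- *It is **$(\varepsilon,\delta)$-private** if $p(E\mid x)\le e^\varepsilon p(E\mid x')+\delta$ for all neighbours $x,x'$ and all sets of paths $E$.*
- *It is **$(\alpha,\beta)$-accurate** if on every input its output is α-correct with probability at least $1-\beta$.*
- *It is **online** if it walks down from the root and reads $x_v$ only on reaching $v$.*

*The **optimal error** $\alpha^*(T;\varepsilon,\delta,\beta)$ is the infimum of the $\alpha\ge0$ for which some mechanism, online or not, is $(\varepsilon,\delta)$-private and $(\alpha,\beta)$-accurate.*

Iterating the definition gives group privacy. If $\|x-x'\|_\infty\le s$ for an integer $s$, then

$$p(E\mid x)\le e^{s\varepsilon}p(E\mid x')+\delta e^{s\varepsilon}/\varepsilon. \tag{1}$$

### 1.1 Earlier work

DiPA are due to Chadha, Sistla and Viswanathan ("On Linear Time Decidability of Differential Privacy for Programs with Unbounded Inputs", arXiv:2104.14519). Shift-couplings come from "Proving Differential Privacy via Probabilistic Couplings" by Barthe et al. Our starting point is Nittoor's "Optimizing shift-coupling proofs of privacy for DiPA", which minimizes the cost of the most expensive path and asks whether other arguments can do better. See also Farzan, Li, Nikolov and Nittoor, "Efficient Decision Procedures for Differential Privacy via Probabilistic Couplings" (TPDP 2024). These works take Laplace noise as given.

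The closest accuracy bounds concern particular tasks and hold up to constants. For the sparse vector technique with $c$ positive answers among $n$, Cohen, Lyu, Nelson, Sarlós and Stemmer (arXiv:2211.12063) obtain error $O((\sqrt{c\log(1/\delta)}\log n+\log(1/\beta))/\varepsilon)$. Steinke and Ullman (arXiv:1704.03024) prove an $\Omega(\sqrt c\log n)$ lower bound for selecting $c\ll n$ items. Dagan and Kur (arXiv:2012.03817) and Ghazi, Kumar and Manurangsi (arXiv:2012.09116) remove the union-bound loss for numerical queries, the former with bounded noise.

Several of our tools have precedents.

- A shared random radius underlies the $K$-norm mechanism of Hardt and Talwar ("On the Geometry of Differential Privacy"). Section 3 also refines the packing argument used there.
- The attack in Section 4 is a fingerprinting argument in the line of Bun, Ullman and Vadhan, and of Steinke and Ullman.
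- Gaussian limits of privacy loss, and the role of Fisher information, appear in Dong, Roth and Su ("Gaussian Differential Privacy") and in Dong, Su and Zhang ("A Central Limit Theorem for Differentially Private Query Answering").
- Recursive weights on decision trees (Beigi and Taghavi; Cornelissen, Mande and Patro) and spectral lower bounds (Barnum, Saks and Szegedy) have analogues in quantum query complexity.

## 2 The search for the best mechanism as a pricing problem

Skewing the noise at a test makes one answer cheaper for privacy and the other more expensive. We describe the available trades by a curve.

**Definition 2.1.** *A **price curve** $\mathcal C$ is the graph $\{(c_-,c_+)\}$ of a decreasing bijection of $(0,\infty)$. A **pricing** of $T$ assigns a point of $\mathcal C$ to every test. The **total** of a path is the sum of the prices of its answers. A pricing is **balanced** if all paths have the same total.*

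**Proposition 2.1.** *There is a unique balanced pricing. Its total $\mathcal C(T)$ is the minimum, over all pricings, of the largest total of a path.*

*Proof.* Along the curve, $c_--c_+$ takes every real value exactly once. Working up from the leaves, exactly one point at each test cancels the difference between the totals of its two subtrees. Any other pricing has, at every test, an answer that costs at least its balanced price. Following these answers gives a path of total at least $\mathcal C(T)$. □

### 2.1 Three price curves

**Definition 2.2.** *We write $V(T)$, $U(T)$ and $S_z(T)$ for the balanced totals of the following curves.*

1. *For $V$, the logarithmic mean $(\kappa_--\kappa_+)/(\ln\kappa_--\ln\kappa_+)$ of the two prices equals 1. Equivalently, $\kappa_b=B(bd)$ for some $d\in\mathbb R$, where*
$$B(d)=\frac d{e^d-1}=\frac d2\coth\frac d2-\frac d2 .$$
2. *For $U$, the prices satisfy*
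$$I(\lambda_-,\lambda_+):=\int_0^{\pi/2}\frac{d\theta}{\sqrt{\lambda_-\cos^2\theta+\lambda_+\sin^2\theta}}=1 .$$
*By Gauss's formula, this says that the arithmetic–geometric mean of $\sqrt{\lambda_-}$ and $\sqrt{\lambda_+}$ is $\pi/2$.*
3. *For $S_z$, where $z\ge1$, the prices are $c_b=\varphi_z(\ell_b)$, where*
$$e^{-\ell_-}+e^{-\ell_+}=1,\qquad \varphi_z(\ell)=\ell\min(1+\ell,z).$$

Removable singularities are filled in by continuity throughout. If the subtrees at a test have values $a$ and $a'$, then the test has value
$$V=\frac{ae^a-a'e^{a'}}{e^a-e^{a'}} .$$
For example, the complete tree of depth $n$ has $V=n$ and $U=\pi^2n/4$.

On the third curve we call $\ell_b$ the *surprise* of answer $b$. The answer with the larger surprise $\ell\ge\ln2$ is *rare* and the other is *common*, with ties broken arbitrarily. Directly from the definition,

$$\ell\min(\ell,z)\le c_{\rm rare}\le\tfrac52\,\ell\min(\ell,z),\qquad e^{-\ell}\le c_{\rm common}\le3e^{-\ell}. \tag{2}$$

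**Proposition 2.2.** *We have $S_1=\ln N$ and $\ln N\le V\le2\ln N$.*

*Proof.* The surprises of a uniformly random path form a balanced pricing for $S_1$, with total $\ln N$.

For $d\ge0$ we have $B(-d)=B(d)+d$ and $B(d)\ge e^{-d}\ge\ln(1+e^{-d})$. Hence $e^{-\kappa_-}+e^{-\kappa_+}\le1$ at every test, which gives $Ne^{-V}\le1$.

For $\ell\ge\ln2$, the logarithmic mean of $\ell$ and $e^{-\ell}$ is $(\ell-e^{-\ell})/(\ell+\ln\ell)$. This is at least $1/2$, because $\ell-\ln\ell\ge1\ge2e^{-\ell}$. So the doubled $S_1$ prices can be scaled down onto the first curve, and Proposition 2.1 gives $V\le2\ln N$. □

## 3 Can any mechanism beat a shift-coupling?

Once the noise is chosen well, the answer for pure privacy is no, to leading order.

**Theorem 1.** *For every threshold program, $\varepsilon>0$ and $\beta\in(0,1)$, the optimal error $\alpha^*=\alpha^*(T;\varepsilon,0,\beta)$ satisfies*

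$$\sqrt{\varepsilon\alpha^*}\le\sqrt V+\sqrt{\ln\tfrac1\beta},\qquad \sqrt{\varepsilon(\alpha^*+2)}\ge\sqrt V-\sqrt{2\ln\tfrac1{1-\beta}} .$$

*The upper bound is achieved online. In particular, $\alpha^*=(1+o(1))V/\varepsilon$ as $V\to\infty$ with $\varepsilon,\beta$ fixed.*

### 3.1 The cost of a shift

**Definition 3.1.** *Fix a scale $A>0$. The **exponential test** with tilt $d$ and radius $R\ge A$ draws $\xi\in[-R,R]$ with density proportional to $e^{d\xi/(2A)}$. On the value $t$ it answers with the sign of $t+\xi$.*

**Proposition 3.1.** *Let $|t-t'|\le1$. Let $p_b$ be the probability of answer $b$ on $t$ with radius $R$, and let $q_b$ be its probability on $t'$ with radius $R+1$. Then $p_b\le e^{B(bd)/A}q_b$.*

*Proof.* Couple $\xi$ with $\xi'=\xi+b$. Then $|\xi'|\le R+1$ and $b(t'+\xi')\ge b(t+\xi)$, so the answer $b$ is preserved. Put $\theta=d/(2A)$. The density at radius $R$ is $\theta e^{\theta\xi}/(2\sinh\theta R)$, so the logarithm of the density ratio is

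$$\int_R^{R+1}\theta\coth(\theta r)\,dr-b\theta\le\theta\coth(\theta A)-b\theta=B(bd)/A. \qquad □$$

*Proof of the upper bound in Theorem 1.* Write the balanced prices as $\kappa_{v,b}=B(bd_v)$. Draw one hidden radius $R$, equal to $A$ plus an exponential variable of rate $\eta$. At each test $v$, run the exponential test with tilt $d_v$, radius $R$ and fresh noise.

Shifting $R$ to $R+1$ costs $\eta$. By Proposition 3.1, the tests on any path cost at most $V/A$ in total. The mechanism is therefore $(V/A+\eta,0)$-private.

Its output is always $R$-correct, and $R\le A+\ln(1/\beta)/\eta$ with probability $1-\beta$. Put $W=\sqrt V+\sqrt{\ln(1/\beta)}$. The choices $A=W\sqrt V/\varepsilon$ and $\eta=\varepsilon\sqrt{\ln(1/\beta)}/W$ give privacy ε and error $W^2/\varepsilon$. □

The shift of each noise variable depends only on the answer at its own test. For fixed Laplace noise, Nittoor's Propositions 2.6 and 2.7 show that analogous restrictions on a proof can destroy tightness.

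### 3.2 A matching lower bound

*Proof of the lower bound in Theorem 1.* Take an $(\varepsilon,0)$-private, $(\alpha,\beta)$-accurate mechanism and an integer $s\ge1$. Put $k=\lfloor\alpha/s\rfloor+1$ and $\gamma_v=d_v/(k+1)$. Define random inputs $X$ and $Y$, each with independent coordinates, by

$$\begin{aligned}\Pr[X_v=s(2j-k)]&\propto e^{\gamma_vj} &&(0\le j\le k),\\ \Pr[Y_v=s(2j+1-k)]&\propto e^{\gamma_vj} &&(0\le j<k).\end{aligned}$$

Let $E_\rho$ be the event that $X_v\ne-bsk$ for all $(v,b)\in\rho$. Since $sk>\alpha$, it occurs whenever ρ is α-correct for $X$. Summing a geometric series gives

$$-\ln\Pr[X_v\ne-bsk]=\int_k^{k+1}\frac{b\gamma_v}{e^{b\gamma_vy}-1}\,dy\ge\frac{B(bd_v)}{k+1},$$

because the integrand decreases in $y$. Hence $\Pr[E_\rho]\le e^{-V/(k+1)}$ for every path.

Next, the law of $X$ given $E_\rho$ can be coupled with $Y$ at distance at most $s$. For $(v,b)\in\rho$, the conditioned $X_v$ has exactly the law of $Y_v+bs$. For $v$ off the path, $X_v$ lies stochastically between its two conditioned versions $Y_v-s$ and $Y_v+s$, so the quantile coupling works.

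The law of $Y$ does not depend on ρ. By (1),

$$1-\beta\le\sum_\rho\Pr[E_\rho]\,\mathbb E[p(\rho\mid X)\mid E_\rho]\le e^{s\varepsilon-V/(k+1)}\sum_\rho\mathbb E\,p(\rho\mid Y)=e^{s\varepsilon-V/(k+1)} .$$

With $D=\ln\frac1{1-\beta}$, this gives $V\le(\alpha/s+2)(s\varepsilon+D)$. Taking $s=\lfloor\sqrt{\alpha D/(2\varepsilon)}\rfloor+1$, we obtain

$$V\le(\sqrt{\alpha\varepsilon}+\sqrt{2D})^2+2\varepsilon\le\big(\sqrt{(\alpha+2)\varepsilon}+\sqrt{2D}\big)^2. \qquad □$$

## 4 Approximate privacy with fixed ε, δ

Let Φ be the standard normal distribution function, and put

$$G(\mu)=\sup_t\,[\Phi(\mu-t)-e^\varepsilon\Phi(-t)]=\mathbb E\,(1-e^{\varepsilon-Z})_+,\qquad Z\sim\mathcal N(\mu^2/2,\mu^2).$$

This is the exact δ for one query with Gaussian noise of standard deviation $1/\mu$ (Balle and Wang, "Improving the Gaussian Mechanism for Differential Privacy"). It increases strictly and continuously from 0 to 1.

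**Theorem 2.** *Fix $\varepsilon>0$ and $\delta\in(0,1)$, and let $G(\mu)=\delta$. Consider a sequence of threshold programs $T$, of depths $n$, and failure probabilities $\beta\to0$, such that $\ln(n/\beta)=o(\sqrt{U(T)})$. Then*

$$\alpha^*(T;\varepsilon,\delta,\beta)=(1+o(1))\frac{\sqrt{U(T)}}\mu .$$

*This is achieved by an online mechanism with independent noise.*

### 4.1 Response curves

**Definition 4.1.** *Suppose $I(\lambda_-,\lambda_+)=1$. Define $\theta:[-1,1]\to[0,\pi/2]$ by*

$$\theta(-1)=0,\qquad\theta'=\tfrac12\sqrt\Lambda,\qquad\Lambda=\lambda_-\cos^2\theta+\lambda_+\sin^2\theta .$$

*The **response curves** are $F_+=\sin^2\theta$ and $F_-=\cos^2\theta$. We write $g_b=F_b'/F_b$ and $m=\max_b\sqrt{\lambda_b}$.*

The condition $I=1$ says that $\theta(1)=\pi/2$. If a test answers $b$ with probability $F_b(y)$, then $\Lambda(y)$ is both the expected price and the Fisher information of the answer. Lemmas 6 and 7 collect the estimates that we need.

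For both halves of the proof, choose $M$ with $\ln(n/\beta)=o(M)$ and $M=o(\sqrt U)$. Call a test *steep* if $m>M$ in the balanced pricing. By Lemma 6, any point of the curve with $m\ge M$ has smaller price at most $M^2e^{2-4M/\pi}=o(1/n)$. All $o(1)$ terms below are uniform over tests, paths and inputs.

### 4.2 The mechanism

*Proof of the upper bound in Theorem 2.* At each steep test, move along the curve until the larger price is $M^2$. Now $m\le M$ everywhere, and every path has total at most $U+o(1)$.

Fix $\mu_1\in(0,\mu)$ and put $A=\sqrt U/\mu_1$. Let $h$ be the odd function with $h(t)=t$ on $[0,1-1/M]$ and $h(t)=1-e^{-M(t-1)-1}/M$ beyond that interval. It satisfies $0<h'\le1$ and $h'\le M(1-|h|)$. At test $v$, answer $b$ with probability $F_{v,b}(h(x_v/A))$.

*Accuracy.* Let $\gamma=\ln(n/\beta)/M=o(1)$. Since $\theta'\le M/2$, we have $F_b(y)\le M^2(1+by)^2$. So an answer with $bx_v<-(1+\gamma)A$ has probability at most $e^{-2\gamma M}\le\beta/n$. The mechanism is therefore $((1+\gamma)A,\beta)$-accurate.

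*Privacy.* Take any neighbours $x,x'$ and draw the path on input $x$. At a visited test $v$, let $p_b$ and $q_b$ be the answer probabilities on $x$ and $x'$. Let $Z_v=\ln(p_b/q_b)$ for the answer given, and put $Z=\sum_vZ_v$. We must show that $\mathbb E(1-e^{\varepsilon-Z})_+\le\delta$.

Lemma 7(c) gives $|Z_v|\le8M/A=o(1)$. Let $s_v$ be the conditional second moment of $Z_v$. Expanding the identity $\sum_bp_b\,e^{-\ln(p_b/q_b)}=1$ shows that the conditional mean of $Z_v$ is $(\frac12+o(1))s_v$. Its conditional variance is then $(1+o(1))s_v$. By Lemma 7(b),

$$s_v=(4+o(1))\sum_b(\sqrt{p_b}-\sqrt{q_b})^2\le(1+o(1))\frac{\Lambda_v}{A^2},\qquad\Lambda_v=\sum_bp_b\lambda_{v,b}.$$

The sum of $\lambda_{v,b}-\Lambda_v$ along the path is a martingale with second moment at most $M^2(U+o(1))=o(U^2)$. Hence $\sum_vs_v\le\mu_1^2+o(1)$ with probability tending to one.

Given the path, draw $Z'\sim\mathcal N(s/2,s)$ with $s=(\mu_1^2-\sum_vs_v)_+$, as a sum of $\lceil M\rceil$ independent, identically distributed Gaussian pieces. The increments of $Z+Z'$ satisfy the conditional Lindeberg condition. In probability, their conditional means sum to $\mu_1^2/2+o(1)$ and their conditional variances sum to $\mu_1^2+o(1)$. Under these conditions the martingale central limit theorem (Hall and Heyde, *Martingale Limit Theory and Its Application*, Corollary 3.1) gives $Z+Z'\to\mathcal N(\mu_1^2/2,\mu_1^2)$ in law.

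Since $e^{-Z'}$ has conditional mean 1, Jensen's inequality gives

$$\mathbb E(1-e^{\varepsilon-Z})_+\le\mathbb E(1-e^{\varepsilon-Z-Z'})_+\longrightarrow G(\mu_1)<\delta .$$

This holds for every sequence of neighbouring pairs, so the mechanism is eventually $(\varepsilon,\delta)$-private. Finally, let $\mu_1\uparrow\mu$. □

### 4.3 The attack

*Proof of the lower bound in Theorem 2.* Suppose that, along a subsequence, there are $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate mechanisms with $\alpha=\sqrt U/\mu_2$ for a fixed $\mu_2>\mu$. Fix $\mu_1\in(\mu,\mu_2)$ and put

$$u=\mu_1/\sqrt U,\qquad K=\lfloor(1-2/M)/u\rfloor .$$

Then $uM\to0$, and eventually $K>\alpha$. We use the balanced pricing to build neighbouring inputs $X,Y$, independently across tests.

- At a steep test, put $X_v=Y_v=bK$, where $b$ is the cheaper answer.
- At any other test, draw $X_v\in\{-K,-K+2,\dots,K\}$ with probability proportional to $1/\Lambda_v(uX_v)$. Put $Y_v=X_v+\Delta_v$, where $\Delta_v$ is an independent uniform sign.

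Sums below run over the pairs $(v,b)\in\rho$ with $v$ not steep. An α-correct path takes the cheaper answer at every steep test, so it has $\sum\lambda_{v,b}=U-o(1)$.

Choose ζ with $M=o(\zeta)$ and $\zeta=o(\sqrt U)$, and let $Z_0$ be an independent standard normal variable. For a path ρ, define

$$a_v=g_{v,b}(uX_v),\qquad\sigma^2=\zeta^2+\sum a_v^2,\qquad W=\zeta Z_0+\sum\Delta_va_v .$$

Lemma 7(c) gives $|a_v|\le8M=o(\sigma)$. We fix $t\in\mathbb R$ and estimate $\Pr[W>t\sigma]$ in two experiments.

*The path is drawn on input $X$.* Given $X$ and ρ, the signs remain independent and uniform. By the Berry–Esseen theorem, the probability is $\Phi(-t)+o(1)$.

*The path is drawn on input $Y$.* Condition on $Y$ and on a path ρ that is α-correct for $Y$. The terms of $W$ remain independent.

On $|y|\le1-1/M$, Lemma 7(a) and (c) show that $\ln\Lambda$ and $\ln|g_b|=\frac12\ln(\Lambda F_{-b}/F_b)$ are $O(M)$-Lipschitz. They therefore change by $o(1)$ over a distance $2u$. Define $\bar a_v$ and $\bar\sigma$ like $a_v$ and σ, with $Y$ in place of $X$. Then $a_v=(1+o(1))\bar a_v$ and $\sigma=(1+o(1))\bar\sigma$.

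Suppose that $|Y_v|<K$. Each sign has probability $\frac12+o(1)$, so $\Delta_va_v$ has variance $(1+o(1))\bar a_v^2$. With $y=uY_v$, Lemma 7(d) gives

$$\mathbb E[\Delta_va_v]=\frac{(g_b/\Lambda)(y-u)-(g_b/\Lambda)(y+u)}{1/\Lambda(y-u)+1/\Lambda(y+u)}\ge(1-o(1))\frac u2(\lambda_{v,b}+\bar a_v^2). \tag{3}$$

Otherwise $|Y_v|=K+1$, and we call $v$ a boundary test. Correctness forces $Y_v=b(K+1)$, so $\Delta_v=b$ and $\Delta_va_v=|a_v|$. Integrate Lemma 7(d) between $buK$ and $b$, where $g_b$ vanishes, and keep only the interval of length $2u$ next to $buK$. This gives the lower bound in (3) for boundary tests too.

Summing, and using $\zeta^2=o(U)$, we find

$$\mathbb EW\ge(1-o(1))\frac u2(U+\bar\sigma^2)\ge(1-o(1))\,u\sqrt U\,\bar\sigma=(\mu_1-o(1))\bar\sigma .$$

Let $D$ be the sum of $\bar a_v^2$ over the boundary tests. Then $\operatorname{Var}W=(1+o(1))(\bar\sigma^2-D)$, and also $\mathbb EW\ge D/(9M)$.

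- If $D\le\bar\sigma^2\sqrt{M/\zeta}$, the Berry–Esseen theorem gives $\Pr[W>t\sigma]\ge\Phi(\mu_1-t)-o(1)$.
- Otherwise $\mathbb EW/\bar\sigma\ge\sqrt{\zeta/M}/9\to\infty$, and Chebyshev's inequality gives $\Pr[W>t\sigma]=1-o(1)$.

For fixed $X,Y,Z_0$, the event $W>t\sigma$ is a set of paths. Privacy therefore implies

$$(1-\beta)\Phi(\mu_1-t)\le e^\varepsilon\Phi(-t)+\delta+o(1).$$

As $\beta\to0$ and $t$ is arbitrary, $G(\mu_1)\le\delta$. This contradicts $\mu_1>\mu$. □

## 5 A bound that is uniform in the program and in δ

Theorem 2 holds δ fixed and excludes programs that are very deep relative to $U$. In general, some tests are best handled as in Section 3 and others as in Section 4. The parameter $z$ in $S_z$ marks the surprise at which we switch.

**Theorem 3.** *Let $0<\varepsilon\le1$, $0<\delta\le\varepsilon^2/100$ and $L=\ln(1/\delta)$. For any threshold program $T$, put*

$$\Psi=\min\Big\{\ln N,\ \inf_{z\ge1}\Big(zL+\frac{S_z(T)}z\Big)\Big\}.$$

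*Then*

$$\frac\Psi{384\,\varepsilon}-1\le\alpha^*(T;\varepsilon,\delta,\tfrac13)\le\frac{512\,\Psi}\varepsilon ,$$

*and the upper bound holds for online mechanisms.*

### 5.1 Combining the two tests

*Proof of the upper bound.* Theorem 1 and Proposition 2.2 give error at most $8\ln N/\varepsilon$. It remains to treat a fixed $z\ge1$.

Take the balanced $S_z$ pricing, and put

$$A=256(zL+S_z/z)/\varepsilon,\qquad w=A/(128z)\ge1 .$$

Draw a hidden radius $R$, equal to $A$ plus an exponential variable of rate $2/A$. Every answer below will be $R$-correct, so the error is at most $2A$ with probability at least $1-e^{-2}>2/3$.

Fix neighbours $x,x'$. At a test $v$, let $p_b$ be the answer probabilities for $(x,R)$ and let $q_b$ be those for $(x',R+1)$. Put $r_b=p_b/q_b$, with $0/0=1$. We design each test so that

$$\sum_bp_b\,r_b^w\,e^{-c_b/z^2}\le1. \tag{4}$$

Let ℓ be the surprise of its rare answer.

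*Case $\ell>z$.* Use the exponential test with a tilt of size $3\ell$ towards the common answer. By (2),

$$B(-3\ell)\le4\ell\le4c_{\rm rare}/z,\qquad B(3\ell)\le4e^{-\ell}/\ell\le4c_{\rm common}/z .$$

Proposition 3.1 gives $r_b^w\le e^{c_b/z^2}$, which implies (4).

*Case $\ell\le z$.* Give the rare and common answers the prices $16\ell^2$ and $16e^{-2\ell}$. By Lemma 6, this pair has $I\le\frac\pi{8\ell}(1+\ln\ell+\ell)<1$. Scale it down until $I=1$. The resulting prices satisfy $\lambda_b\le16c_b$ and $m\le4z$. Answer $b$ with probability $F_b(y)$, where $y$ is $x_v/R$ clipped to $[-1,1]$.

Let $y'$ be $x'_v/(R+1)$, clipped in the same way. For both signs $b$,

$$1+by'\ge\frac R{R+1}(1+by),\qquad\text{and hence}\qquad|y-y'|\le2/A .$$

Integrating Lemma 7(c) gives $r_b\le e^{(8m+4)/A}\le e^{36z/A}$. Write $\Lambda=\sum_bp_b\lambda_b$. By Lemma 7(b) and $A\ge128z$,

$$\sum_bq_b(r_b-1)^2=\sum_b(\sqrt{p_b}-\sqrt{q_b})^2(1+\sqrt{r_b})^2\le5\Lambda/A^2 .$$

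Put $j=2w+1\le3w$, so that $r_b^j\le3$. Taylor's theorem at $r=1$ gives

$$\sum_bp_br_b^{2w}=\sum_bq_br_b^j\le1+\frac{3j^2}2\cdot\frac{5\Lambda}{A^2}\le1+\frac\Lambda{32z^2}.$$

Since $\lambda_b\le16z^2$, we also have

$$\sum_bp_be^{-2c_b/z^2}\le\sum_bp_be^{-\lambda_b/(16z^2)}\le1-\frac\Lambda{32z^2}.$$

Now (4) follows from the Cauchy–Schwarz inequality.

Let $P_R$ and $Q_{R+1}$ be the two path distributions. Every path has total $S_z$, so induction on (4) gives $\mathbb E_{P_R}(P_R/Q_{R+1})^w\le e^{S_z/z^2}$. By Markov's inequality, the ratio exceeds $e^{\varepsilon/2}$ with probability at most $e^{S_z/z^2-w\varepsilon/2}=\delta$. Thus $P_R(E)\le e^{\varepsilon/2}Q_{R+1}(E)+\delta$ for every $E$. Integrating over $R$ costs a further factor $e^{2/A}\le e^{\varepsilon/2}$ in the first term. □

### 5.2 A spectral lower bound

*Proof of the lower bound.* Take an $(\varepsilon,\delta)$-private, $(\alpha,1/3)$-accurate mechanism. Put $a=\lfloor\alpha\rfloor+1$ and $s=\lfloor L/(2\varepsilon)\rfloor\ge L/(4\varepsilon)$. At distances up to $s$, the additive term in (1) is at most $\sqrt\delta/\varepsilon\le1/10$.

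*Case $a\le s$.* For a path ρ, set $x_v=ba$ for $(v,b)\in\rho$ and $x_v=0$ elsewhere. Only ρ is α-correct for this input, so (1) gives $p(\rho\mid0)\ge\frac{17}{30}e^{-a\varepsilon}$. Summing over the $N\ge2$ paths yields

$$\ln N\le6a\varepsilon. \tag{5}$$

*Case $a>s$.* Put $z=2\lceil a/s\rceil+2\le6a/s$, and take the balanced $S_z$ pricing. Consider the grid of $z+1$ points with spacing $s$ centred at zero. Its two outermost points on each side lie outside $[-\alpha,\alpha]$.

For each test, number the grid $0,\dots,z$, starting at the end where the rare answer is wrong. Draw adjacent grid points $(X_v,Y_v)$ as in Lemma 8, with ℓ the surprise of the rare answer, independently across tests. Then $\|X-Y\|_\infty\le s$.

Deleting the end at which $b$ is wrong leaves a transition operator of norm at most $e^{-c_b/(30z^2)}$. This follows from Lemma 8, from (2), and from $\ln\cosh t\ge\min(t,t^2)/3$.

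Define $f_\rho(x)=0$ if some $(v,b)\in\rho$ has $x_v$ at the end where $b$ is wrong, and $f_\rho(x)=\sqrt{p(\rho\mid x)}$ otherwise. Operator norms multiply under tensor products, and tests off the path contribute norm 1. Hence

$$\mathbb E\sum_\rho f_\rho(X)f_\rho(Y)\le e^{-S_z/(30z^2)}\,\mathbb E\sum_\rho f_\rho(X)^2\le e^{-S_z/(30z^2)} .$$

To bound the left side from below, fix $X$ and $Y$. If ρ is α-correct for $X$, then each coordinate of $X$ on ρ is at least two steps from the wrong end. So $f_\rho=\sqrt{p(\rho\mid\cdot)}$ at both inputs.

Let $E$ be the set of paths with $p(\rho\mid X)>2e^{s\varepsilon}p(\rho\mid Y)$. By (1), $p(E\mid X)\le\frac12p(E\mid X)+\frac1{10}$, so $p(E\mid X)\le\frac15$. The correct paths outside $E$ give

$$\sum_\rho f_\rho(X)f_\rho(Y)\ge\frac{2/3-1/5}{\sqrt{2e^{s\varepsilon}}}\ge e^{-L/2},$$

where we used $s\varepsilon\le L/2$ and $L\ge\ln100$. Therefore

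$$S_z\le15Lz^2, \tag{6}$$

and $zL+S_z/z\le16zL\le384a\varepsilon$. In both cases, $\Psi\le384(\alpha+1)\varepsilon$. □

### 5.3 How the error can depend on δ

A *run* of length $n$ performs up to $n$ tests and stops at the first $+$.

**Proposition 5.1.** *If $T$ has a path with $n$ tests, then $S_z(T)=\Omega(\varphi_z(\ln(n+1)))$, uniformly in $z$. A run of length $n$ has $S_z\le\varphi_z(\ln(n+1))$.*

*Proof.* In the balanced pricing, either some answer leaving the path has surprise at least $\frac12\ln(n+1)$, or all $n$ answers on it have surprise at least $(n+1)^{-1/2}$. Each alternative gives the lower bound. For the upper bound, use the surprises of a uniformly random path and the superadditivity of $\varphi_z$. □

Balanced totals add when programs are executed in sequence. For $c$ successive runs of lengths $n_i$, with $\ell_i=\ln(n_i+1)$, we obtain

$$\Psi\asymp\min\Big\{\sum_i\ell_i,\ \inf_{z\ge1}\Big(zL+\sum_i\ell_i\min(1,\ell_i/z)\Big)\Big\}.$$

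Equal runs give $\ell\min(c,\sqrt{cL})$, the familiar rate from composition. Now take $\ell_i\asymp(c/i)^\gamma$ for a fixed $\gamma\in(\frac12,1)$, and $L\le c$. The two terms in the infimum balance at $z=(c/L)^\gamma$, and $\Psi\asymp c^\gamma L^{1-\gamma}$. So every power of $\ln(1/\delta)$ strictly between 0 and 1/2 occurs as an optimal rate.

## 6 DiPA and a linear-time classification

A DiPA $\mathcal A$ has finitely many states and one stored real value. Each state produces a value, which is either an input plus a constant or a constant alone. A *guarded* state reads an input and branches on whether its value is at least the stored one. Any other state has at most one transition. A transition may store the current value, and the first transition must. We assume discrete outputs that identify the transitions taken, and we discard the Laplace noise.

Unroll $\mathcal A$ for $n$ transitions, treating a missing transition as a move to a leaf. The guarded nodes form a threshold program $T$, which we assume has at least one test. Let $a_w$ be the value at node $w$, with a separate input for each node that reads one. The test $v$ has value

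$$x_v=a_v-a_{at(v)},$$

where $at(v)$ is the last node before $v$ whose value was stored. Let $\alpha_{\mathcal A}(n)$ be the optimal error when correctness refers to $x$ and neighbours are defined on the inputs $a$.

A subtree depends only on its state and the number of remaining transitions. So with $Q$ the set of states, a balanced pricing is found by solving $O(n|Q|)$ equations in one variable.

### 6.1 Stored thresholds

**Theorem 4.** *If $\mathcal A$ stores only constants, then $\alpha_{\mathcal A}(n)=\alpha^*(T)$ for all $\varepsilon,\delta,\beta$. In general $\alpha_{\mathcal A}(n)\le2\alpha^*(T)$, and the lower bounds of Theorems 1 and 3 hold for $\alpha_{\mathcal A}(n)$, under their hypotheses, with $V$ and Ψ halved.*

*Proof.* If only constants are stored, the map $a\mapsto x$ preserves neighbours and has a right inverse that does too. In general the map $a\mapsto x/2$ preserves neighbours, which gives the upper bound.

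For the lower bounds, colour the tests red and blue so that $v$ and $at(v)$ differ whenever both are tests. A *pruning* keeps the tests of one colour and fixes an answer at each test of the other.

We claim that for any price curve, some pruning $T'$ has $\mathcal C(T')\ge\mathcal C(T)/2$. Work up from the leaves, balancing at red tests and taking the larger child value at blue tests. The value at the root is the balanced total of a red pruning. It also bounds the sum of the red prices on every path of $T$. Do the same for blue. The two sets of prices together form a pricing of $T$, so Proposition 2.1 proves the claim.

Next, a mechanism for $\mathcal A$ with error α yields a mechanism for any pruning $T'$ with the same parameters. Given an input $x$ of $T'$, clip it to $[-\alpha-1,\alpha+1]$, which does not change the correct paths. Extend it by zero to the other tests of the kept colour. Define constants $o_w$ and values $a_w$ from the root down.

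- At an unguarded node, $a_w=o_w$ is its constant value, or 0 if it reads an input.
- At a test of the kept colour, $o_v=o_{at(v)}$ and $a_v=o_v+x_v$.
- At a test with fixed answer $b$, $a_v=o_v=o_{at(v)}+b(2\alpha+2)$.

The map $x\mapsto a$ preserves neighbours. By the colouring, a kept test has value $x_v$. At any other test, only the fixed answer is α-correct. So correct paths of $\mathcal A$ correspond to correct paths of $T'$, and other outputs may be mapped to arbitrary paths.

Applying Theorem 1 to a pruning for $V$ gives the first lower bound. In Section 5.2, the case distinction and the value of $z$ depend only on $\alpha,\varepsilon,\delta$. Applying (5) to a pruning for $S_1$, or (6) to a pruning for $S_z$, gives the second. □

### 6.2 Deciding the optimal growth rate in linear time

**Theorem 5.** *Fix a DiPA as above with all states reachable, and fix $0<\varepsilon\le1$, $0\le\delta\le\varepsilon^2/100$ and $\beta=1/3$. As $n\to\infty$, the optimal error $\alpha_{\mathcal A}(n)$ is given by the first row that applies. That row can be found in time linear in the size of $\mathcal A$.*

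| Transition graph | $\delta=0$ | $\delta>0$ |
|---|---|---|
| Some state has two transitions that stay in its strongly connected component | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| Some guarded state lies on a cycle | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Otherwise | $O(1)$ | $O(1)$ |

*Proof.* By Theorem 4 and Proposition 2.2, it suffices to estimate $\ln N$ and Ψ.

In the first row, a path can return to the given state $\Omega(n)$ times and take the rare answer each time. So $S_z=\Omega(n)$ uniformly in $z$. Equal surprises at all tests give $S_z\le2n$. Thus $\ln N=\Theta(n)$ and $\Psi=\Theta(\sqrt n)$.

In the second row, a path is determined by when and how it leaves each component, so $N=n^{O(1)}$. Some path has $\Omega(n)$ tests. By Proposition 5.1, both $\ln N$ and $zL+S_z/z$ are $\Omega(\log n)$, uniformly in $z$.

In the third row, every path has at most $|Q|$ tests, so $N$ is bounded. The conditions can be read from the strongly connected components, which are computable in linear time. □

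For example, a cycle of $<$ transitions followed by a cycle of $\ge$ transitions on the same threshold is a leaking pair in the sense of Chadha, Sistla and Viswanathan. It has no finite pure privacy bound under its own Laplace noise. It falls in the second row, so other noise runs it privately with logarithmic error. The leading constant for data-dependent thresholds remains open.

## Lemmata

### Properties of $I$ and $F_b$

**Lemma 6.** *If $0<\lambda\le m^2$, then*

$$I(\lambda,m^2)=I(m^2,\lambda)\le\frac\pi{2m}\Big(1+\ln\frac m{\sqrt\lambda}\Big).$$

*In particular, $I(\lambda,m^2)=1$ implies $\lambda\le m^2e^{2-4m/\pi}$.*

*Proof.* Symmetry follows from $\theta\mapsto\pi/2-\theta$. The denominator in $I(\lambda,m^2)$ is at least $\max(\sqrt\lambda,2m\theta/\pi)$. Split the integral at $\theta=\pi\sqrt\lambda/(2m)$. □

**Lemma 7.** *The functions of Definition 4.1 satisfy:*

*(a) $|(\ln\Lambda)'|\le m$.*

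*(b) $\sum_b\big(\sqrt{F_b(y)}-\sqrt{F_b(y')}\big)^2\le\frac14(y-y')^2\Lambda(y)e^{m|y-y'|}$.*

*(c) $0\le b\,g_b(y)\le4\big(m+\frac1{1+by}\big)$.*

*(d) $g_b(b)=0$ and $-(g_b/\Lambda)'=(\lambda_b+g_b^2)/(2\Lambda)$.*

*Proof.* (a) We have $\Lambda'=(\lambda_+-\lambda_-)\sin\theta\cos\theta\sqrt\Lambda$. Also $|\lambda_+-\lambda_-|\le m^2$ and $\sqrt\Lambda\ge m\sin\theta\cos\theta$.

(b) The left side is a squared chord of the unit circle, so it is at most $(\theta(y)-\theta(y'))^2$. Now use $\theta'=\sqrt\Lambda/2$ and (a).

For the remaining parts we may take $b=+$, by reflecting $y$ and exchanging the prices. Then $g_+=\sqrt\Lambda\cot\theta$, which is nonnegative and vanishes at $y=1$.

(c) Put $h=\min(1+y,1/m)$. Integrating $\theta'$ over $[y-h,y]$ and using (a) gives $\theta(y)\ge\frac h2e^{-1/2}\sqrt{\Lambda(y)}$. Hence $g_+\le\sqrt\Lambda/\theta\le4/h$.

(d) Using $\lambda_+=\Lambda+(\lambda_+-\lambda_-)\cos^2\theta$, we compute

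$$-\Big(\frac{\cot\theta}{\sqrt\Lambda}\Big)'=\frac1{2\sin^2\theta}+\frac{(\lambda_+-\lambda_-)\cos^2\theta}{2\Lambda}=\frac{\cot^2\theta}2+\frac{\lambda_+}{2\Lambda}. \qquad □$$

### For the proof of Theorem 3

**Lemma 8.** *Let $z\ge2$ be an integer and let $\ell>0$. Choose an edge $\{i,i+1\}$ of $\{0,\dots,z\}$ with probability proportional to $e^{-i\ell/z}$, and let $(X,Y)$ be its endpoints in uniformly random order. Let $\mathsf K(i,j)=\Pr[Y=j\mid X=i]$, acting on $L^2$ of the law of $X$.*

1. *With state $0$ deleted, $\mathsf K$ has norm at most $1/\cosh(\ell/(2z))$.*
2. *With state $z$ deleted, $\mathsf K$ has norm at most $1-e^{-\ell}/(2z^2)$.*

*Proof.* Both restrictions are self-adjoint and have nonnegative entries. So each norm equals the largest eigenvalue.

Put $r=e^{-\ell/z}$. From an interior state, the chain steps down with probability $1/(1+r)$ and up with probability $r/(1+r)$. From $z$ it steps down. The positive function $h(i)=r^{-i/2}$ therefore satisfies $\mathsf Kh\le\frac{2\sqrt r}{1+r}h$ on $\{1,\dots,z\}$. This proves the first bound.

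For the second, let $f(z)=0$. Every edge has probability at least $e^{-\ell}/z$. By the Cauchy–Schwarz inequality,

$$\mathbb E(f(X)-f(Y))^2\ge\frac{e^{-\ell}}z\sum_i(f(i+1)-f(i))^2\ge\frac{e^{-\ell}}{z^2}\max_if(i)^2 .$$

Hence

$$\mathbb Ef(X)f(Y)=\mathbb Ef(X)^2-\tfrac12\mathbb E(f(X)-f(Y))^2\le\Big(1-\frac{e^{-\ell}}{2z^2}\Big)\mathbb Ef(X)^2. \qquad □$$
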